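# Distributional Shift in Kidney Exchange: A Correction and a Short Proof by Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Forecasts in a kidney exchange are trained on the patients who have left it and applied to those who are entering. Theorem 5.1 of Durvasula, Srinivasan and Dickerson bounds the probability that these two populations differ along many directions of a Gaussian feature space. We show that the theorem is false as stated, and give a short proof of a corrected version. The proof uses rotational symmetry to reduce all directions to the coordinate axes. For isotropic features, or for arbitrary Gaussian features after whitening, it gives the stated bound up to a factor that does not depend on the size of the exchange. We also recover the stated bound exactly for all sufficiently large exchanges with a nonempty pool. Counterexamples show that none of these three conditions (whitening, size, nonempty pool) can be dropped. Finally, we prove a dimension-free bound for every covariance, so the original conclusion that shift vanishes near steady state remains valid.

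## 1 Introduction

A patient who joins a kidney exchange would like to know whether a match will come, how soon, and of what quality. Durvasula *et al.* [2022] forecast these outcomes from the *match record*, the list of patient-donor pairs that have already departed. The matching policy helps decide who departs, so the record is a biased sample of the arrivals. Their main theoretical result, Theorem 5.1, bounds the probability that this bias is visible in a given fraction of directions. The exponent of the bound is proportional to both the size of the record and the number of features.

Their argument draws a Haar-random basis to prove that many mutually orthogonal directions are shifted. It then checks that the projections onto these directions are independent, applies the Dvoretzky–Kiefer–Wolfowitz–Massart (DKWM) inequality [Massart, 1990] to each, and takes a union bound over possible records. We know of no other proof and no earlier correction. Uniform inequalities for Gaussian projections [Bartl and Mendelson, 2023] address a related question, but they control the worst direction, and their exponents do not grow with the dimension.

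**The theorem cannot be proved at its stated generality, because it is false.** This paper makes three contributions.

- We prove a corrected theorem with the same exponent (Theorem 3.1). The central argument takes two displayed lines. It needs no random bases, no existence lemma for shifted directions, and no covariance calculation.
- We show that large exchanges near steady state are unshifted for every covariance matrix, under the original definition of shift (Theorem 3.2).
- We give counterexamples to the original statement, one for each condition we add (Section 4). In one, an event of probability at least $0.99$ is claimed to have probability below $10^{-16}$.

## 2 Preliminaries

By time $T$, suppose that $N$ pairs have arrived, with independent features $v_1,\dots,v_N\sim\mathcal N(\mu,\Sigma)$ in $\mathbb R^d$, where $\Sigma$ is positive definite. The match record $R_T\subseteq[N]$ consists of the $n\ge1$ pairs that have departed. It may depend on the features in any way. The other $m=N-n$ pairs form the pool. We call $\beta=n/N$ the *steady-state parameter* and put $\alpha=1-\beta$.

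As in the original bound, $N$ and $n$ are treated as given numbers. Our upper bounds apply to the event that *some* $n$-element subset is shifted. If the size of the record is random, they therefore bound the probability that it has size $n$ and is shifted.

For a nonempty set $I\subseteq[N]$ and a unit vector $z$, define the Kolmogorov distance
$$
\Delta_I(z)=\sup_{x\in\mathbb R}\left|\frac1{|I|}\sum_{i\in I}\mathbf 1\!\left[\frac{z^\top(v_i-\mu)}{\sqrt{z^\top\Sigma z}}\le x\right]-\Phi(x)\right|,
$$
where $\Phi$ is the standard normal distribution function. The supremum may be taken over rational $x$, so $\Delta_I(z)$ is jointly measurable in $z$ and the sample.

Let $\delta>0$ and $0<\gamma\le1$. The direction $z$ is *$\delta$-shifted* for $I$ if $\Delta_I(z)>\delta$. Given a probability measure on the sphere, $I$ is *$(\gamma,\delta)$-shifted* if its $\delta$-shifted directions have measure at least $\gamma$. Our counterexamples achieve measure strictly greater than $\gamma$, so every result below also holds with a strict inequality in this definition.

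We use two measures on directions:

- The uniform measure $\sigma$, which is the choice of Durvasula *et al.* [2022].
- The *whitened* measure $\sigma_\Sigma$, the law of $\Sigma^{-1/2}\theta/\|\Sigma^{-1/2}\theta\|$ for $\theta\sim\sigma$. This amounts to choosing a uniform direction after transforming the features to have identity covariance.

The two coincide when the features are isotropic, that is, when $\Sigma$ is a multiple of the identity.

Write
$$
k=\lceil\gamma d\rceil,\qquad p=2e^{-2n\delta^2},\qquad B=\left(\frac e\alpha\right)^{m}p^k,
$$
with $(e/\alpha)^m=1$ when $m=0$. In this notation, Theorem 5.1 of Durvasula *et al.* [2022] asserts that, under $\sigma$ and for every $\Sigma$,
$$
\Pr[R_T\text{ is }(\gamma,\delta)\text{-shifted}]\le B=\left(\frac{e}{1-\beta}\right)^{N(1-\beta)}2^{\lceil\gamma d\rceil}\exp\!\left(-2N\beta\lceil\gamma d\rceil\delta^2\right).\tag{1}
$$

## 3 Bounding Distributional Shift

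### 3.1 Reducing to the Coordinate Axes

Fix a set of $n$ arrivals and whiten their features. The event that this set is $(\gamma,\delta)$-shifted is invariant under rotations. Conditioned on that event, all directions are therefore equally likely to be shifted, and the common probability is at least $\gamma$. In particular, we expect at least $\gamma d$ shifted coordinate axes.

Without the conditioning, the axes are shifted independently, each with probability at most $p$. Comparing the two counts shows that the event is rare. The comparison costs the factor
$$
K=K(d,\gamma)=\frac{\binom dk}{\gamma d-k+1}\ \ge 1 .
$$

**Theorem 3.1.** *Measure directions by $\sigma_\Sigma$, which equals $\sigma$ for isotropic features.*

*(i) For all values of the parameters,*
$$
\Pr[R_T\text{ is }(\gamma,\delta)\text{-shifted}]\le K\binom Nn p^k\le Ke^{-N\alpha^2/2}\,B .
$$
*In particular, (1) holds whenever $N\alpha^2\ge2\ln K$.*

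*(ii) If $N\ge 2K^2e^{4k}\ln K$, then (1) holds for every $\beta<1$ and every $\delta>0$.*

Appendix A contains the proof. When $\gamma d$ is an integer, $K=\binom dk\le(e/\gamma)^k$. In that case, part (i) shows that the whitened form of (1) always holds once $2^k$ is replaced by $(2e/\gamma)^k$. The original paper plots its bound for $\gamma=0.3$ and $d\in\{10,20,30,40\}$. For these values, part (i) gives the whitened form of (1) with no change as soon as $N\alpha^2\ge45$. The threshold in part (ii) is much larger, and serves to cover all $\beta<1$ at once.

Several ingredients come from earlier work. The union bound over records, the use of DKWM, and the idea of counting shifted vectors in an orthogonal basis are due to Durvasula *et al.* [2022]. Bounding a count through its binomial moments is a standard technique [Schmidt *et al.*, 1995; Linial and Luria, 2014]. Comparing an average of dependent variables with an independent sum goes back to Hoeffding [1963], and also underlies tail bounds for read-$k$ families [Gavinsky *et al.*, 2015]. The step added here is to condition on the rotation-invariant event, which lets one fixed basis serve for every sample.

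### 3.2 Steady State with Arbitrary Covariance

Deleting an $\alpha$ fraction of a sample changes any empirical distribution function by at most $\alpha$. This kind of stability is familiar in robust statistics as resilience [Steinhardt *et al.*, 2018]. Near steady state, a shifted record thus forces the full set of arrivals to be shifted, and no union bound is needed.

**Theorem 3.2.** *For every $\Sigma$ and every fixed probability measure on directions, including $\sigma$, if $\delta>\alpha$ then*
$$
\Pr[R_T\text{ is }(\gamma,\delta)\text{-shifted}]\le\frac2\gamma\,e^{-2N(\delta-\alpha)^2}.
$$

## 4 Counterexamples to the Original Bound

The original proof has two gaps. First, the shifted directions supplied by its Lemma D.2 depend on the sample, but they are then treated as fixed when independence and DKWM are applied. Second, if $U$ is Haar-random, the $\Sigma$-orthogonal vectors $\Sigma^{-1/2}Ue_j$ have directions distributed as $\sigma_\Sigma$, whereas the argument needs $\sigma$.

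Both gaps affect the statement. In this section, directions are measured by $\sigma$, as in the original. The proofs are in Appendix B.

The first example shows that whitening cannot be dropped. It uses values of $d$, $\gamma$ and $\delta$ from the original paper's plots.

**Proposition 4.1.** *Let $d=40$ and $\gamma=\delta=0.3$. There is a positive definite $\Sigma$, independent of $N$, with the following properties.*

*(a) If $\beta=1/2$, some rule for choosing $R_T$ makes it shifted with probability at least $0.99$, while $B\le2^{12}e^{-0.46n}$.*

*(b) If $\beta=0.9$, every rule for choosing $R_T$ makes it shifted with probability at least $0.99\cdot2^{-N}$, while $B\le2^{12}e^{-1.6N}$.*

At $n=100$, part (a) has $B<10^{-16}$. Part (b) shows that the failure does not require an adversarial matching policy. In both parts the ratio of the probability to $B$ grows exponentially with $N$, so no factor independent of $N$ can repair (1).

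The next examples show that, even for isotropic features, neither the size condition nor the condition $\beta<1$ can be dropped from Theorem 3.1(ii).

**Proposition 4.2.** *Let $\Sigma$ be the identity.*

*(a) Fix $N$, $n$ and $\delta<1/2$ with $p<1$, and let $\gamma=2^{-N-1}$. For all sufficiently large $d$, (1) fails under every rule for choosing $R_T$.*

*(b) Fix $d$ and $\gamma\le1/2$. Let $\beta=1$ and $\delta=\sqrt{\ln(1/\gamma)/(2N)}$. For all sufficiently large $N$, the record is shifted with probability at least $\gamma/2$, while $B=(2\gamma)^k$.*

By part (b), any factor that replaces $K$ in Theorem 3.1(i) must be at least $(\gamma/2)(2\gamma)^{-k}$. This exceeds $68$ for $d=40$ and $\gamma=0.3$, and grows exponentially in $d$ for each fixed $\gamma<1/2$.

## 5 Discussion

Two conclusions were drawn from the original theorem. The first is that the match record of a large exchange near steady state resembles its arrivals. Theorem 3.2 confirms this for every covariance.

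The second is that having many features protects against shift even far from steady state. Theorem 3.1 confirms this, with the original exponent, when directions are chosen after whitening. Without whitening it can fail: if one feature carries nearly all the variance, then nearly all directions see essentially that one feature. We have not determined the best exponent under $\sigma$ for covariances between these two extremes.

## A Proofs of the Upper Bounds

The only result quoted in this appendix is the classical one-dimensional inequality below. For Gaussian samples it is exactly the case $d=\beta=\gamma=1$ of (1), so any proof of (1) must use it or reprove it.

**Lemma A.1** (DKWM [Massart, 1990]; see also [Reeve, 2024]). *If $F_n$ is the empirical distribution function of $n$ independent samples with distribution function $F$, then for every $\delta>0$,*
$$
\Pr\Big[\sup_x|F_n(x)-F(x)|>\delta\Big]\le2e^{-2n\delta^2}.
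$$

### A.1 The Symmetry Argument

**Theorem 3.1(i), restated.** *Under $\sigma_\Sigma$, the record is $(\gamma,\delta)$-shifted with probability at most $K\binom Nnp^k\le Ke^{-N\alpha^2/2}B$.*

*Proof.* Replace $v_i$ by $\Sigma^{-1/2}(v_i-\mu)$ and $z$ by $\Sigma^{1/2}z/\|\Sigma^{1/2}z\|$. This preserves $\Delta_I(z)$, so we may assume that the features are standard Gaussian and the directions are uniform.

Fix $I\subseteq[N]$ of size $n$. Let $E$ be the event that $I$ is $(\gamma,\delta)$-shifted, and let $H_z$ be the event that $z$ is $\delta$-shifted for $I$. Applying an orthogonal map to all the features preserves their joint law and moves the set of shifted directions by the same map. In particular, it preserves $E$. Hence $\Pr[E\cap H_z]$ does not depend on $z$, and so equals its own average over the sphere:
$$
\Pr[E\cap H_z]=\mathbb E\big[\mathbf 1_E\cdot\sigma\{\theta:\Delta_I(\theta)>\delta\}\big]\ge\gamma\Pr[E].\tag{2}
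$$

Let $S$ count the shifted directions among the coordinate vectors $e_1,\dots,e_d$. Summing (2) over these vectors gives $\mathbb E[S\mathbf 1_E]\ge\gamma d\Pr[E]$. The events $H_{e_1},\dots,H_{e_d}$ depend on different coordinates, so they are independent, and each has probability at most $p$ by Lemma A.1. Since $\binom sk\ge\max(s-k+1,0)$ for every integer $s\ge0$,
$$
(\gamma d-k+1)\Pr[E]\le\mathbb E\big[(S-k+1)\mathbf 1_E\big]\le\mathbb E\binom Sk\le\binom dkp^k.\tag{3}
$$
Thus $\Pr[E]\le Kp^k$. A union bound over the $\binom Nn$ choices of $I$ proves the first inequality.

The second inequality is an equality when $\alpha=0$. Otherwise, use $\binom Nn\beta^n\alpha^m\le1$ and $-\beta\ln\beta=\alpha-\sum_{j\ge2}\frac{\alpha^j}{j(j-1)}\le\alpha-\frac{\alpha^2}2$ to obtain
$$
\binom Nn\le\alpha^{-m}e^{-N\beta\ln\beta}\le(e/\alpha)^me^{-N\alpha^2/2}.\qquad\square
$$

### A.2 The Deletion Argument

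Fix a direction $z$ and a set $I$ of size $n<N$. The empirical distribution functions of the projections satisfy $F_{[N]}=\beta F_I+\alpha F_{[N]\setminus I}$. Therefore $|F_I-F_{[N]}|=\alpha|F_I-F_{[N]\setminus I}|\le\alpha$, and $\Delta_I(z)\le\Delta_{[N]}(z)+\alpha$. The last inequality is trivial when $n=N$. So for $\delta>\alpha$,
$$
I\text{ is }(\gamma,\delta)\text{-shifted}\ \Longrightarrow\ [N]\text{ is }(\gamma,\delta-\alpha)\text{-shifted}.\tag{4}
$$

*Proof of Theorem 3.2.* By Lemma A.1 and Fubini's theorem, the expected measure of the $(\delta-\alpha)$-shifted directions for $[N]$ is at most $2e^{-2N(\delta-\alpha)^2}$. Apply Markov's inequality and (4). $\square$

*Proof of Theorem 3.1(ii).* By part (i), we may assume $N\alpha^2<2\ln K$. The hypothesis on $N$ then gives $Ke^{2k}<1/\alpha$.

Put $\delta'=\max(\delta-\alpha,0)$. The record is shifted with probability at most $K(2e^{-2N\delta'^2})^k$. If $\delta'>0$, this follows from (4) and from (3) applied to the full sample. If $\delta'=0$, the bound exceeds $1$. Moreover,
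$$
N\delta'^2\ge N\delta^2-2m\delta=n\delta^2+m(\delta^2-2\delta)\ge n\delta^2-m .
$$
Since $m\ge1$ and $K\ge1$, the probability is at most
$$
Ke^{2km}p^k\le(Ke^{2k})^mp^k\le\alpha^{-m}p^k\le B.\qquad\square
$$

## B Proofs of the Counterexamples

Take $\mu=0$ throughout, and let $f=\sigma\{z:\Delta_{R_T}(z)>\delta\}$.

*Proof of Proposition 4.1.* Here $k=12$. At $\beta=1/2$ we have $B=2^{12}(2e)^ne^{-2.16n}$. At $\beta=0.9$ we have $B=2^{12}(10e)^{0.1N}e^{-1.944N}$. These give the stated estimates for $B$.

Let $\Sigma=\operatorname{diag}(1,\varepsilon^2,\dots,\varepsilon^2)$. Say that arrival $i$ is *flipped* in direction $z$ if $(z^\top v_i)(z_1v_{i1})\le0$, and let $\eta$ be the probability of this when $z\sim\sigma$ is independent of $v_i$. Write $v_i=(g_1,\varepsilon g_2,\dots,\varepsilon g_d)$ with $g$ standard Gaussian. As $\varepsilon\to0$, the product tends to $z_1^2g_1^2$, which is almost surely positive. Hence $\eta\to0$, and we fix $\varepsilon>0$ with $\eta\le0.0007$.

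Let $J(z)$ count the flipped arrivals, and let $G$ be the event $\int J\,d\sigma<0.07N$. The integral has expectation $\eta N$, so $\Pr[G]\ge0.99$ by Markov's inequality.

Suppose that $G$ occurs, that $n\ge N/2$, and that the first coordinates in $R_T$ all have the same sign. In any direction $z$, the unflipped members of $R_T$ project strictly to one side of zero. Taking $x=0$ in the definition of $\Delta$ gives
$$
\Delta_{R_T}(z)\ge\tfrac12-J(z)/n .
$$
Every unshifted direction thus has $J(z)\ge0.2n\ge0.1N$. On $G$, such directions have measure less than $0.7$, so $f>0.3$.

For (a), among $2n$ arrivals there are almost surely $n$ whose first coordinates have the same sign. Choose these as $R_T$.

For (b), all $N$ first coordinates are negative with probability $2^{-N}$, and then every record has the required property. Replacing any $v_i$ by $-v_i$ preserves the joint law and leaves $J$ unchanged. Hence $G$ is independent of the signs of the first coordinates, and $\Pr[f>0.3]\ge0.99\cdot2^{-N}$. $\square$

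*Proof of Proposition 4.2.* Since $0\le f\le1$,
$$
\Pr[f>\gamma]\ge\mathbb Ef-\gamma.\tag{5}
$$

(a) In a fixed direction $z$, all $N$ projections are negative with probability $2^{-N}$. In that case $\Delta_{R_T}(z)\ge1/2>\delta$ for every record. Thus $\mathbb Ef\ge2^{-N}$, and (5) gives $\Pr[f>\gamma]\ge2^{-N-1}$ in every dimension. On the other hand, $B=(e/\alpha)^mp^{\lceil\gamma d\rceil}\to0$ as $d\to\infty$.

(b) Here $R_T=[N]$ and $p=2\gamma$, so $B=(2\gamma)^k$. Kolmogorov's limit theorem [Kolmogorov, 1933] states that, for continuous $F$ and $t>0$,
$$
\Pr\Big[\sqrt N\sup_x|F_N(x)-F(x)|>t\Big]\longrightarrow2\sum_{j\ge1}(-1)^{j-1}e^{-2j^2t^2}.
$$
Take $F=\Phi$ and $t=\delta\sqrt N$, so that $e^{-2t^2}=\gamma$. The left side equals $\mathbb Ef$, and the alternating series is at least $2\gamma-2\gamma^4\ge7\gamma/4$. For large $N$ we therefore have $\mathbb Ef\ge3\gamma/2$, and (5) gives $\Pr[f>\gamma]\ge\gamma/2$. $\square$
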